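# A Short Proof of the Sieve Estimation Theorems for Nonparametric Network Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Song and Yu derived the mean-square rate, the weighted sup-norm rate and, under undersmoothing, the asymptotic normality of sieve least squares in a nonparametric network autoregression. Their setting is a stationary, contractive model whose errors are i.i.d. with four moments, and their sieve is a bounded Lipschitz basis whose dimension obeys a growth condition. This paper gives a short, self-contained proof of these results. Restarting the recursion once controls the Gram matrix and reduces the whole estimator to a single martingale. Self-normalizing that martingale then yields the uniform rate. Near-epoch dependence, expansions of partitioned inverses and truncation of the errors are not needed, and several of the original hypotheses are relaxed. The only limit theorem quoted is the scalar martingale central limit theorem.

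Keywords: *Network autoregression, Sieve estimation, Coupling, Self-normalized martingale.*

JEL Classification: C14, C32

## 1 Introduction

Panels observed on a network often have too many nodes for an unrestricted vector autoregression. The network autoregression of Zhu et al. (2017) solves this problem by letting each response depend linearly on its own lag and on the average lag of its neighbors. Armillotta and Fokianos (2023) studied parametric nonlinear versions. Yang, Song and Yu (n.d.), henceforth YSY, left both effects unspecified and estimated them by sieve least squares (LS). Their main result, Theorem 2, gives the mean-square rate, the weighted uniform rate and the pointwise limit distribution of the two estimated functions. Their Theorem 1 is its companion for the covariate coefficients.

The only proof we know is that of YSY, which has five stages.

1. The near-epoch dependence of Jenish and Prucha (2012) is extended to a space-time metric and verified for the responses.
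2. It is transferred to the blocks of the Gram matrix.
3. The inverses of two empirical Schur complements are expanded.
4. For the uniform rate, the errors are truncated, the bounded part is handled by the inequality of Freedman (1975), and the truncation level is balanced against the tail.
5. A martingale central limit theorem is verified separately for each component of the estimator.

Networks of fixed size receive a further treatment.

Other general frameworks for dependence on networks and lattices include those of Kojevnikov et al. (2021), Pan and Pan (2024) and Jiang et al. (2025). We need none of them, and rely instead on three elementary devices from earlier work.

The first is to restart a contractive recursion. YSY do this, following Armillotta and Fokianos (2024), to verify near-epoch dependence, and bounding a covariance by coupling one factor is classical (Dedecker et al., 2007). The second is to orthonormalize the regressors, as in Newey (1997), Belloni et al. (2015) and especially Chen and Christensen (2015). The third is the exponential supermartingale of Bercu and Touati (2008), whose short proof we include. Belloni et al. (2014), among others, used self-normalization to handle non-Gaussian regression errors in independent data. We also keep two steps from YSY: the ordering of the observations, which follows Kuersteiner and Prucha (2013), and the reduction of a weighted supremum to a grid, which follows Hoshino (2022).

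Our contribution is to show that, under the assumptions of YSY, these devices replace all five stages. To bound the covariance of two summands of the Gram matrix, we restart only the later one, from zero. It then becomes exactly independent of the other, and one Cauchy–Schwarz inequality covers separation in time and separation along the network. Every assertion of the two theorems then concerns linear images of one martingale $S$.

For the uniform rate, we compensate $S$ by its realized quadratic variation as well as its predictable one. In direction $\alpha$ the realized variation is $\alpha^\top H\alpha$, for a single matrix $H$. A variance calculation for $H$ therefore deals with large errors in all directions at once. Truncation disappears, and so does the extra growth condition that it required.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The complete proofs are in Appendices A and B.

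**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. The letter $C$ denotes constants that do not depend on the sample size, the sieve dimensions, the node or the date, and $a\lesssim b$ means $a\le Cb$. Limits are taken as $n=NT\to\infty$, so either $N$ or $T$ may stay fixed.

## 2 Model and estimation procedure

### 2.1 Model and stability conditions

Let $(a_{ij})$ be a nonrandom binary adjacency matrix on $N$ nodes, with zero diagonal and no zero row, and put $w_{ij}=a_{ij}/\sum_k a_{ik}$. The model is

$$
Y_{it}=\sum_{j=1}^N w_{ij}f_1(Y_{j,t-1})+f_2(Y_{i,t-1})+Z_i^\top\gamma+\epsilon_{it},\tag{1}
$$

where $f_1(0)=f_2(0)=0$ and $Z_i\in\mathbb R^{d_Z}$ includes an intercept. Write $\mathbb Y_t=(Y_{1t},\dots,Y_{Nt})^\top$. As in YSY, the sample $\mathbb Y_0,\dots,\mathbb Y_T$ comes from the strictly stationary solution of (1), which we index by $t\in\mathbb Z$.

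**Assumption 1.** *The errors are i.i.d. draws from a fixed law with mean zero, variance $\sigma^2>0$ and a finite fourth moment. Those dated after $t$ are independent of $\{\mathbb Y_s:s\le t\}$.*

**Assumption 2.** *Each $f_\ell$ is Lipschitz with constant $\kappa_\ell$, and $\kappa=\kappa_1+\kappa_2<1$.*

### 2.2 Sieve estimation

Take a sequence of basis functions $p_1,p_2,\dots$ that vanish at the origin, and let $p^k=(p_1,\dots,p_k)^\top$. Given dimensions $J_1,J_2\ge2$, put $J=\max\{J_1,J_2\}$ and $K=J_1+J_2+d_Z$. The regressors are

$$
X_{it}=\Big(\sum_j w_{ij}\,p^{J_1}(Y_{jt})^\top,\ p^{J_2}(Y_{it})^\top,\ Z_i^\top\Big)^\top\in\mathbb R^K .
$$

With sums over $1\le i\le N$ and $1\le t\le T$, and with $^-$ denoting the Moore–Penrose inverse, define

$$
\widehat\Sigma=\frac1n\sum_{i,t}X_{i,t-1}X_{i,t-1}^\top,\qquad
\widehat\theta=(\widehat\beta_1^\top,\widehat\beta_2^\top,\widehat\gamma^\top)^\top=\widehat\Sigma^{-}\,\frac1n\sum_{i,t}X_{i,t-1}Y_{it}.
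$$

The function estimates are $\widehat f_\ell=\widehat\beta_\ell^\top p^{J_\ell}$. Let $\Sigma=\mathbb E\widehat\Sigma$, and let $\Pi_1,\Pi_2,\Pi_Z$ be the matrices that select the three blocks of $\widehat\theta$.

## 3 Asymptotic properties

The assumptions and theorems are numbered as in YSY. Remarks 1 and 2 compare the two formulations.

**Assumption 3.** *For some $\omega\ge1$, $\mathbb E|Y_{it}|^{2\omega}\le C$. The covariates are nonrandom, with $\|Z_i\|\le C$.*

**Assumption 4.** *(i) $\mathbb E\,p_j(Y_{it})^2\le C$ for $j\le J$. (ii) The eigenvalues of $\Sigma$ lie in $[\nu,\bar c\,]$, where $\bar c$ is a constant and $\nu>0$ may tend to zero.*

Let $d_{ij}$ be the graph distance between $i$ and $j$ when link directions are ignored. The network and the basis enter through

$$
\Xi_{N,q}=\frac1{N^2}\sum_{i,j:\ 0<d_{ij}<\infty}d_{ij}^{\,q}\,\kappa^{\lfloor d_{ij}/3\rfloor},\quad q=0,1,
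$$

$$
\zeta_{0,k}=\sup_y\|p^k(y)\|,\qquad \zeta_{1,k}=\sup_{y\ne y'}\frac{\|p^k(y)-p^k(y')\|}{|y-y'|}.
$$

Both $\zeta_{0,k}$ and $\zeta_{1,k}$ are nondecreasing in $k$. In particular, $\zeta_{0,k}\ge\zeta_{0,1}>0$.

**Assumption 5.** *$\nu^{-2}J\,r_{NT,J}\to0$, where*

$$
r_{NT,J}=\zeta_{0,J}^2J/n+\zeta_{0,J}^2\,\zeta_{1,J}\,J^{1/2}\min\{\Xi_{N,0},\,\Xi_{N,1}/T\}.
$$

Approximation errors are measured in the norm $|f|_{\infty,\omega}=\sup_y|f(y)|(1+y^2)^{-\omega/2}$.

**Assumption 6.** *For some $\mu>0$ and nonrandom $\beta_\ell\in\mathbb R^{J_\ell}$, the functions $e_\ell=f_\ell-\beta_\ell^\top p^{J_\ell}$ satisfy $|e_\ell|_{\infty,\omega}\lesssim J_\ell^{-\mu}$, $\ell=1,2$.*

Put $\theta=(\beta_1^\top,\beta_2^\top,\gamma^\top)^\top$ and $b=J_1^{-\mu}+J_2^{-\mu}$. Define

$$
\Sigma_{N,Z}=(\Pi_Z\Sigma^{-1}\Pi_Z^\top)^{-1},\qquad
v_{\ell N}^2(y)=\sigma^2\,p^{J_\ell}(y)^\top\Pi_\ell\Sigma^{-1}\Pi_\ell^\top p^{J_\ell}(y).
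$$

By the block inversion formula, these are the quantities that YSY define through Schur complements.

**Assumption 7.** *$\liminf\lambda_{\min}(\Sigma_{N,Z})>0$.*

**Theorem 1.** *Under Assumptions 1–6:*

*(i) if Assumption 7 also holds, then $\|\widehat\gamma-\gamma\|=O_p(n^{-1/2}+b)$;*

*(ii) if $\sqrt n\,b\to0$, then $\sqrt n\,\Sigma_{N,Z}^{1/2}(\widehat\gamma-\gamma)/\sigma\xrightarrow{d}N(0,I_{d_Z})$.*

The main theorem concerns the two functions. Let $F_i$ be the distribution of $Y_{it}$.

**Theorem 2.** *Under Assumptions 1–6, the following hold for $\ell=1,2$.*

*(i) If $\lambda_{\max}\big(\mathbb E[p^{J_\ell}(Y_{it})p^{J_\ell}(Y_{it})^\top]\big)\le C$ for all $i$, then*

$$
\max_i\int(\widehat f_\ell-f_\ell)^2\,dF_i=O_p\big(\nu^{-1}(J_\ell/n+b^2)\big).
$$

*(ii) If $\zeta_{1,k}\lesssim k^\xi$ for some $\xi>0$ and all $k$, then*

$$
|\widehat f_\ell-f_\ell|_{\infty,\omega}=O_p\Big(\zeta_{0,J_\ell}\,\nu^{-1/2}\big(\sqrt{\ln J_\ell/n}+b\big)\Big).
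$$

*(iii) If $\sqrt n\,b\to0$, then at every fixed $y$ with $p^{J_\ell}(y)\neq0$,*

$$
\sqrt n\,\big(\widehat f_\ell(y)-f_\ell(y)\big)/v_{\ell N}(y)\xrightarrow{d}N(0,1).
$$

**Remark 1.** The conclusions are those of YSY. Because $\nu\le\bar c$, their hypotheses imply ours, and the differences are as follows.

- Their Assumption 5 has $\nu^{-4}$ in place of $\nu^{-2}$.
- Their Theorem 2(ii) also requires $\zeta_{0,J}^4\ln J_\ell/(\nu^2n)\to0$.
- Their Theorem 2(iii) requires $\sqrt{n/\nu}\,b\to0$.
- Their Theorem 1(ii) uses Assumption 7.
- They assume a positive continuous error density and a nonsingular limit for $N^{-1}\sum_iZ_iZ_i^\top$.

Since $\Xi_{N,1}\le C$, the fixed-$N$ results in their Remark 4 are included as well.

**Remark 2.** We state two conditions in the form in which YSY use them. They introduce $\underline\nu_{J_1J_2}$ as a limit inferior and apply it as an eigenvalue bound along the sample sequence (in the proof of their Lemma 3). This bound is our $\nu$. Their polynomial bound on $\zeta_{1,\cdot}$ is a property of the basis, applied at dimension $J_\ell$ (in the proof of their Lemma 4). Finally, our suprema run over $\mathbb R$, which is the support of $Y_{it}$ under their density assumption.

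## 4 Conclusion

For the stationary, contractive model (1), the estimation theory of YSY follows from one covariance bound and two properties of one martingale. The network matters only for the covariance bound, and the same argument applies whether $N$, $T$ or both diverge. We have not treated the specification tests of YSY, which involve quadratic forms in that martingale.

## References

Armillotta, M. and Fokianos, K. (2023), 'Nonlinear network autoregression', *The Annals of Statistics* **51**(6), 2526–2552.

Armillotta, M. and Fokianos, K. (2024), 'Count network autoregression', *Journal of Time Series Analysis*. arXiv:2104.06296.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015), 'Some new asymptotic theory for least squares series: Pointwise and uniform results', *Journal of Econometrics* **186**(2), 345–366.

Belloni, A., Chernozhukov, V. and Wang, L. (2014), 'Pivotal estimation via square-root Lasso in nonparametric regression', *The Annals of Statistics* **42**(2), 757–788.

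Bercu, B. and Touati, A. (2008), 'Exponential inequalities for self-normalized martingales with applications', *The Annals of Applied Probability* **18**(5), 1848–1869.

Billingsley, P. (1995), *Probability and Measure*, 3rd edn, Wiley.

Chen, X. and Christensen, T. M. (2015), 'Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions', *Journal of Econometrics* **188**(2), 447–465.

Dedecker, J., Doukhan, P., Lang, G., León, J. R., Louhichi, S. and Prieur, C. (2007), *Weak Dependence: With Examples and Applications*, Springer.

Freedman, D. A. (1975), 'On tail probabilities for martingales', *The Annals of Probability* **3**(1), 100–118.

Hoshino, T. (2022), 'Sieve IV estimation of cross-sectional interaction models with nonparametric endogenous effect', *Journal of Econometrics* **229**(2), 263–275.

Jenish, N. and Prucha, I. R. (2012), 'On spatial processes and asymptotic inference under near-epoch dependence', *Journal of Econometrics* **170**(1), 178–190.

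Jiang, W., Wang, Y., Wu, Z. and Xu, X. (2025), 'Limit theorems for network data without metric structure'. arXiv:2511.17928.

Kojevnikov, D., Marmer, V. and Song, K. (2021), 'Limit theorems for network dependent random variables', *Journal of Econometrics* **222**(2), 882–908.

Kuersteiner, G. M. and Prucha, I. R. (2013), 'Limit theory for panel data models with cross sectional dependence and sequential exogeneity', *Journal of Econometrics* **174**(2), 107–126.

Newey, W. K. (1997), 'Convergence rates and asymptotic normality for series estimators', *Journal of Econometrics* **79**(1), 147–168.

Pan, Y. and Pan, J. (2024), 'Asymptotic theory and inference for non-stationary and non-mixing triangular arrays of random fields'. arXiv:2408.07429.

Yang, Z., Song, X. and Yu, J. (n.d.), 'Nonparametric network vector autoregression'. Manuscript, with online supplementary appendix.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017), 'Network vector autoregression', *The Annals of Statistics* **45**(3), 1096–1123.

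# Appendix

## A Some Lemmas

Assumptions 1–6 are in force throughout. Each row of $(w_{ij})$ is a probability vector, so $\|X_{it}\|\lesssim\zeta_{0,J}$ whatever values the responses take. Assumption 4(i) gives $\mathbb E\|X_{it}\|^2\lesssim J$. Hence

$$
\mathbb E\|X_{it}\|^4\lesssim\zeta_{0,J}^2J.\tag{2}
$$

**Lemma 1.** *$\mathbb E\|\widehat\Sigma-\Sigma\|^2\lesssim r_{NT,J}$.*

*Proof.* Fix nodes $i,j$ and dates $\tau\le t$. Put $U=X_{it}X_{it}^\top$ and $V=X_{j\tau}X_{j\tau}^\top$, and let $\operatorname{Cov}(U,V)$ be the sum of the covariances of corresponding entries. Take an integer $m\ge0$ such that

$$
m\le t-\tau\quad\text{or}\quad 2m<d_{ij}.
$$

Restart (1) from the zero vector at date $t-m$, using the same errors, and mark the resulting variables with a prime. By Assumption 2 and Minkowski's inequality, each step multiplies $\max_k\|Y_{ks}-Y'_{ks}\|_2$ by at most $\kappa$. Assumption 3 bounds the initial value, so $\max_k\|Y_{kt}-Y'_{kt}\|_2\lesssim\kappa^m$. Since $\|U-U'\|\le(\|X_{it}\|+\|X'_{it}\|)\,\|X_{it}-X'_{it}\|$, we obtain

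$$
\|U-U'\|_2\lesssim\zeta_{0,J}\,\zeta_{1,J}\,\kappa^m .
$$

A shock crosses at most one link per period. Thus $U'$ is a function of the errors dated after $t-m$ at nodes within distance $m$ of $i$. If $m\le t-\tau$, these errors are independent of $\mathbb Y_\tau$, and hence of $V$. Otherwise, $V$ is a function of $\mathbb Y_{t-m}$ and of later errors at nodes within distance $m$ of $j$, and the two sets of nodes are disjoint because $2m<d_{ij}$. In both cases $U'$ is independent of $V$. By Cauchy–Schwarz and (2),

$$
|\operatorname{Cov}(U,V)|=|\operatorname{Cov}(U-U',V)|\le\|U-U'\|_2\|V\|_2\lesssim\zeta_{0,J}^2\,\zeta_{1,J}\,J^{1/2}\kappa^m .
$$

If $d_{ij}=\infty$, letting $m\to\infty$ shows that the covariance is zero. Otherwise choose $m=\max\{|t-\tau|,\lfloor d_{ij}/3\rfloor\}$. By symmetry, the resulting bound also holds for $\tau>t$. For fixed $i,j,t$, the sum of $\kappa^m$ over the $T$ values of $\tau$ is at most $C\min\{T,1+d_{ij}\}\kappa^{\lfloor d_{ij}/3\rfloor}$. Therefore

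$$
\mathbb E\|\widehat\Sigma-\Sigma\|^2\lesssim\zeta_{0,J}^2\,\zeta_{1,J}\,J^{1/2}\cdot\frac1{N^2T}\sum_{i,j:\ d_{ij}<\infty}\min\{T,1+d_{ij}\}\,\kappa^{\lfloor d_{ij}/3\rfloor}.
$$

The term $j=i$ is no larger than the term of a neighbor of $i$, and $1+d_{ij}\le2d_{ij}$ for $j\ne i$. The factor after the dot is thus at most $4\min\{\Xi_{N,0},\Xi_{N,1}/T\}$. ∎

Number the observations by $v=(t-1)N+i$. Put $\epsilon_v=\epsilon_{it}$ and $x_v=n^{-1/2}\Sigma^{-1/2}X_{i,t-1}$, and define

$$
S=\sum_{v=1}^n x_v\epsilon_v,\qquad G=\sum_{v=1}^n x_vx_v^\top=\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}.
$$

Let $\mathcal F_v$ be generated by $\mathbb Y_0,\epsilon_1,\dots,\epsilon_v$. Then $x_v$ is $\mathcal F_{v-1}$-measurable and $\epsilon_v$ is independent of $\mathcal F_{v-1}$. So $S$ is a sum of martingale differences, and

$$
\mathbb E\,SS^\top=\sigma^2\,\mathbb EG=\sigma^2I_K.\tag{3}
$$

Lemma 1, (2) and Assumption 5 give

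$$
\mathbb E\|G-I_K\|^2+\sum_v\mathbb E\|x_v\|^4\lesssim\nu^{-2}r_{NT,J}=o(1/J).\tag{4}
$$

**Lemma 2.** *$\sqrt n\,\Sigma^{1/2}(\widehat\theta-\theta)=S+R$, where $\|R\|=o_p(1)+O_p(\sqrt n\,b)$.*

*Proof.* Model (1) reads $Y_{it}=X_{i,t-1}^\top\theta+u_v+\epsilon_v$, with $u_v=\sum_jw_{ij}e_1(Y_{j,t-1})+e_2(Y_{i,t-1})$. Assumptions 3 and 6 give $\mathbb Eu_v^2\lesssim b^2$.

By (4), $\|G-I_K\|\le1/2$ with probability tending to one. On that event, the normal equations yield

$$
R=G^{-1}\Big[(I_K-G)S+\sum_vx_vu_v\Big],\qquad\|G^{-1}\|_{\rm op}\le2 .
$$

By (3) and (4), $\|(I_K-G)S\|=o_p(J^{-1/2})\,O_p(J^{1/2})=o_p(1)$. By Cauchy–Schwarz, $\|\sum_vx_vu_v\|^2\le\|G\|_{\rm op}\sum_vu_v^2=O_p(nb^2)$. ∎

**Lemma 3.** *(i) For any sequence of nonrandom unit vectors $\alpha\in\mathbb R^K$, $\alpha^\top S/\sigma\xrightarrow{d}N(0,1)$.*

*(ii) For any sequence of nonrandom subsets $\mathcal A$ of the unit ball of $\mathbb R^K$ with at most $L=L_n\ge2$ elements, $\max_{\alpha\in\mathcal A}|\alpha^\top S|=O_p(\sqrt{\ln L})$.*

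*Proof.* (i) We use the martingale central limit theorem in Lyapunov form (Billingsley, 1995, Theorem 35.12). If a martingale difference array $\eta_v$ satisfies $\sum_v\mathbb E[\eta_v^2\mid\mathcal F_{v-1}]\xrightarrow{p}1$ and $\sum_v\mathbb E\eta_v^4\to0$, then $\sum_v\eta_v\xrightarrow{d}N(0,1)$. For $\eta_v=\alpha^\top x_v\epsilon_v/\sigma$, the first sum is $\alpha^\top G\alpha$ and the second is at most $C\sum_v\mathbb E\|x_v\|^4$. Both conditions follow from (4).

(ii) Put $H=\sum_vx_vx_v^\top\epsilon_v^2$ and $Q=H+\sigma^2G$. Orthogonality of martingale differences and (4) give

$$
\mathbb E\|H-\sigma^2G\|^2=\operatorname{Var}(\epsilon_1^2)\sum_v\mathbb E\|x_v\|^4\to0 ,
$$

so $\|Q\|_{\rm op}=O_p(1)$.

The next step is the argument of Bercu and Touati (2008, Lemmas 2.1 and B.1). From $\cosh z\le e^{z^2/2}$ and $e^{-s}\ge1-s$, we have for all real $z$

$$
e^{z-z^2/2}\le2-e^{-z-z^2/2}\le1+z+z^2/2 .
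$$

Take $z=\alpha^\top x_v\epsilon_v$ with any nonrandom $\alpha\in\mathbb R^K$. It follows that $\exp\{z-z^2/2-\sigma^2(\alpha^\top x_v)^2/2\}$ has conditional mean at most one given $\mathcal F_{v-1}$. Multiplying over $v$ and conditioning successively gives

$$
\mathbb E\exp\{\alpha^\top S-\tfrac12\alpha^\top Q\alpha\}\le1 .
$$

Let $\rho=\sqrt{\ln L}$, and let $D$ be the sum of these exponentials over the vectors $\pm\rho\alpha$, $\alpha\in\mathcal A$. Each summand is at most $D$, so

$$
\max_{\alpha\in\mathcal A}|\alpha^\top S|\le\rho^{-1}\ln D+\tfrac12\rho\,\|Q\|_{\rm op}.
$$

Since $\mathbb ED\le2L$, Markov's inequality gives $\ln D\le\rho^2+O_p(1)$. The maximum is therefore $O_p(\rho)$. ∎

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

The matrix $M_Z=\Sigma_{N,Z}^{1/2}\Pi_Z\Sigma^{-1/2}$ has orthonormal rows. By Lemma 2,

$$
\sqrt n\,\Sigma_{N,Z}^{1/2}(\widehat\gamma-\gamma)=M_ZS+o_p(1)+O_p(\sqrt n\,b).
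$$

By (3), $\mathbb E\|M_ZS\|^2=\sigma^2d_Z$, which together with Assumption 7 proves (i). Lemma 3(i) and the Cramér–Wold device prove (ii). ∎

### B.2 Proof of Theorem 2

Write $p=p^{J_\ell}$ and $M=\nu^{1/2}\Pi_\ell\Sigma^{-1/2}$. The matrix $M$ has $J_\ell$ rows and $\|M\|_{\rm op}\le1$. Lemma 2 and (3) give

$$
\widehat f_\ell(y)-f_\ell(y)=(n\nu)^{-1/2}\,p(y)^\top M(S+R)-e_\ell(y),\qquad\mathbb E\|MS\|^2\le\sigma^2J_\ell .\tag{5}
$$

(i) By (5), the eigenvalue hypothesis, and Assumptions 3 and 6,

$$
\max_i\int(\widehat f_\ell-f_\ell)^2dF_i\lesssim\frac{\|MS\|^2+\|R\|^2}{n\nu}+b^2=O_p\big(\nu^{-1}(J_\ell/n+b^2)\big),
$$

where the last step uses $\nu\le\bar c$.

(ii) Put $h(y)=p(y)^\top MS/\zeta_{0,J_\ell}$. By (5) and Assumption 6,

$$
|\widehat f_\ell-f_\ell|_{\infty,\omega}\le\zeta_{0,J_\ell}(n\nu)^{-1/2}\big(|h|_{\infty,\omega}+\|R\|\big)+Cb .
$$

Since $\zeta_{0,J_\ell}\nu^{-1/2}$ is bounded away from zero, it suffices by Lemma 2 to show that $|h|_{\infty,\omega}=O_p(\sqrt{\ln J_\ell})$.

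The function $h$ is bounded by $\|MS\|$, and its Lipschitz constant is at most $CJ_\ell^\xi\|MS\|$. Let $\mathcal T$ consist of the integer multiples of $J_\ell^{-\xi-1}$ in $[-J_\ell,J_\ell]$. It has at most $3J_\ell^{\xi+2}$ points. Outside this interval the weight $(1+y^2)^{-\omega/2}$ is at most $1/J_\ell$, because $\omega\ge1$. Hence

$$
|h|_{\infty,\omega}\le\max_{y\in\mathcal T}|h(y)|+C\|MS\|/J_\ell .
$$

Each $h(y)$ equals $\alpha^\top S$ for a nonrandom $\alpha$ with $\|\alpha\|\le1$. The first term is therefore $O_p(\sqrt{\ln J_\ell})$ by Lemma 3(ii). The second is $O_p(1)$ by (5).

(iii) Let $\alpha=M^\top p(y)/\|M^\top p(y)\|$. Since $v_{\ell N}(y)=\sigma\nu^{-1/2}\|M^\top p(y)\|$, equation (5) becomes

$$
\frac{\sqrt n\,\big(\widehat f_\ell(y)-f_\ell(y)\big)}{v_{\ell N}(y)}=\frac{\alpha^\top S}{\sigma}+\frac{\alpha^\top R}{\sigma}-\frac{\sqrt n\,e_\ell(y)}{v_{\ell N}(y)} .
$$

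The first term converges in distribution to $N(0,1)$ by Lemma 3(i). The second is $o_p(1)$ by Lemma 2. For the third, Assumption 4(ii) gives $v_{\ell N}(y)\ge\sigma\bar c^{-1/2}\|p(y)\|$. This is bounded away from zero, because $\|p(y)\|$ is at least the absolute value of the first nonzero term of $p_1(y),p_2(y),\dots$. The third term is thus $O(\sqrt n\,b)=o(1)$. ∎
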